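# On the existence of Shapley-stable duopolies in constant sum congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the coalition formation game of Singhal, Kavitha and Nair (2023), in which Erlang-B providers compete for a market of fixed size $\Lambda$, under their rule of blocking by mergers and splits with perfect assessment. They found stable duopolies under Shapley payoffs for three and four providers. We show that under these payoffs a market may have *no stable configuration at all*. In heavy traffic, every market with at most nine providers has a stable duopoly, and an explicit market with ten has none. The failure sets in when demand crosses the total capacity $N$. Our example is unstable once $\Lambda\ge N+K\sqrt N$, whereas *every* market has a stable duopoly when $\rho_0N\le\Lambda\le N-K\sqrt{N\log N}$, for absolute constants $K$ and $\rho_0<1$. Finally, for i.i.d. capacities with finite mean and unbounded support, large markets almost surely have a stable duopoly at each fixed load $\Lambda/N<1$, and no stable configuration at each fixed load $\Lambda/N>1$.

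*Subject Classification:* Games: Cooperative; Queues: Markovian

## 1. Introduction

Providers that pool their servers block fewer customers, and therefore draw customers away from their rivals. Whether such a pool holds together depends on how it divides its revenue. Singhal et al. (2023) studied this question for loss systems competing over a fixed market. Under their RB-PA rule (restricted blocking, perfect assessment), only duopolies can be stable. If revenue is divided in proportion to capacity, some duopoly is stable at every load, and every duopoly is stable in heavy traffic.

They also proposed a version of the Shapley value for this game. Their Theorem 7 shows that it stabilises every duopoly of three providers, and every duopoly consisting of two pairs. Their numerical study suggests that it stabilises more partitions than proportional sharing does. One would thus expect the existence result to extend to any number of providers.

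In this paper, we show that it does not, and we identify where it stops, both in the number of providers and in the load.

### Our contributions

- We give a stability criterion for overloaded markets, with an explicit error term (see Section 3). A coalition survives when the total amount by which its members fall short of its largest member is less than the capacity of the whole market.

- We show that ten is the least number of providers for which Shapley payoffs can leave no stable configuration in heavy traffic (see Section 3). The same example defeats every efficient, symmetric, covariant and continuous rule applied to the same coalitional worths.

- We show that overload is needed for such examples near capacity. In a band of loads just below capacity, the most evenly matched duopoly is stable, whatever the number and sizes of the providers (see Section 4).

- We show that non-existence is typical of large overloaded markets. For i.i.d. capacities with finite mean and unbounded support, existence obeys a zero–one law with threshold $\Lambda/N=1$ (see Section 5).

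### Related Literature

*Pooling of queues:* The closest work is Singhal et al. (2023), whose model and payoff vector we use unchanged. Their heavy and light traffic results under RB-PA concern proportional payoffs. We know of no result on their Shapley payoffs beyond four providers. In earlier pooling games (Karsten et al. 2014, 2015), each provider keeps its own customers, so the externality behind our results is absent.

*Stability under a value:* Applying the Shapley value within each coalition goes back to Aumann and Drèze (1974). Valuing a group by what it earns against its united complement appears in McQuillin (2009). Hart and Kurz (1983) studied coalition structures that are stable under a value. Instability under Shapley-type payoffs is known for abstract games (Tutić 2010), peer-assisted services (Cho and Yi 2014) and participation games (Anagnostides et al. 2026). Those examples use other worths and other deviations, and do not apply here.

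*Techniques:* We use the continuous Erlang function of Jagerman (1974), the core argument for convex games of Shapley (1971), and the random arrival time description of the value (Owen 1972; see also Shapiro and Shapley 1978).

## 2. Model and Preliminaries

### 2.1. System model

There are $n\ge2$ providers, with integer capacities $N_1\ge\dots\ge N_n\ge1$. We write $N_S=\sum_{i\in S}N_i$, and $N$ for the total capacity. The total offered load is $\Lambda$, and $\rho=\Lambda/N$. A coalition with $x$ servers and load $a$ has blocking probability
$$B(x,a)=\frac{a^x/x!}{\sum_{j=0}^x a^j/j!}.$$
Given a partition of the providers, $\Lambda$ splits so that all coalitions have the same blocking probability. The worth of a coalition is its load at this Wardrop equilibrium.

The equilibrium is unique. If two coalitions merge and a rival remains, their combined load strictly increases (Singhal et al. 2023, Theorem 1), so every other coalition loses load. Hence the pessimal worth of a coalition with $s$ servers is
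$$v(s):=\text{its load against a single rival with }N-s\text{ servers}.$$

### 2.2. Shapley payoffs and stability

Under RB-PA, a partition with payoffs $(\phi_i)$ is *blocked* by $S$ if $v(N_S)>\phi(S):=\sum_{i\in S}\phi_i$. Here $S$ must be a union of existing coalitions or a subset of one of them. For $n\ge3$, every partition other than a duopoly is blocked, whatever the payoffs (Singhal et al. 2023, Theorem 6). A duopoly cannot be blocked by a merger, as the game is constant sum.

Let $C$ be a coalition in a duopoly. Throughout, $k=N_C$ and $m=N-k$. For $0<t<k$, let $f(t)$ be the load of the first block when the market is divided into blocks of capacities $(t,k-t,m)$. Set $f(0)=0$ and $f(k)=v(k)$. The *Shapley payoffs* in $C$ are the Shapley value of the game $S\mapsto f(N_S)$:
$$\phi_i=\mathbb E\,[f(X_i+N_i)-f(X_i)], \tag{1}$$
where $X_i$ is the capacity preceding $i$ in a uniformly random order of $C$.

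We call a partition **Shapley-stable** if it is not blocked under these payoffs. A coalition of two members never splits, since $f(k)\ge f(s)+f(k-s)$ and $f(s)\ge v(s)$.

## 3. Stable Duopolies: Above Capacity

Define the *dispersion* of a coalition by
$$d(C):=\sum_{i\in C}\Big(\max_{j\in C}N_j-N_i\Big).$$
This quantity decides stability in overload (proofs for this section are in Appendix A).

**Theorem 1.** *Let $\Lambda>N$, and set*
$$\Delta:=\frac{40\,nN}{N_n}\cdot\frac{\Lambda}{(\Lambda-N)^2}.$$
*Let $C$ be a coalition in a duopoly with Shapley payoffs.*

*(i) If $d(C)\le(1-\Delta)N$, then no subset of $C$ blocks.*

*(ii) If $d(C)>(1+\Delta)N$, then the coalition obtained by removing a largest member from $C$ blocks.*

The mechanism is as follows. In heavy traffic, each coalition forfeits about one unit of load, and the forfeited units are redistributed in proportion to capacity. A server therefore earns a bonus of $2/N$ in a duopoly and $3/N$ when there are three coalitions. The Shapley value is computed from three-way divisions, so it pays the larger bonus and finances it by an equal charge on all members. Small members thus subsidise large ones.

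For instance, with capacities $(6,1,1,1)$ we have $d(\{1,2,3\})=10>9=N$. So the restriction to two pairs in Theorem 7(ii) of Singhal et al. (2023) cannot be dropped. With more providers, all duopolies can fail together.

**Theorem 2.** *(i) If $n\le9$, a Shapley-stable duopoly exists whenever $\Lambda\ge N+K\sqrt\Lambda$, where $K$ depends only on the shares $N_i/N$.*

*(ii) For any integer $L\ge1$, the ten providers with capacities*
$$L\cdot(192,\ 49,\ 43,\ 1,1,1,1,1,1,1) \tag{2}$$
*have no Shapley-stable partition whenever $\Lambda\ge N+6000\sqrt\Lambda$. Such a family exists for every $n\ge10$, with a constant depending on $n$.*

The condition $\Lambda\ge N+K\sqrt\Lambda$ holds for all $\Lambda\ge N+K\sqrt N+K^2$. For large $L$, the example therefore applies at any fixed $\rho>1$, and even at $\rho=1+O(N^{-1/2})$. We have not optimised the constant.

The blocking gains stay bounded as $\Lambda\to\infty$. They are of the same order as the losses that deter splits under proportional sharing in heavy traffic. Replacing the Shapley value by another standard value does not remove them.

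**Corollary 1.** *Suppose each coalition of a duopoly divides its worth by applying a rule to the game $S\mapsto f(N_S)$. Suppose the rule is efficient, continuous, treats symmetric players equally, and commutes with positive scaling and with the addition of additive games. Then, for each $L$, the market (2) has no stable configuration for all large $\Lambda$.*

This covers, for example, the prenucleolus and equal division of the surplus.

## 4. Stable Duopolies: Below Capacity

Call a duopoly $\{C_1,C_2\}$ *balanced* if it minimises $|N_{C_1}-N_{C_2}|$. Every market has one, although its two sides may be very unequal. The next result shows that no example like (2) exists just below capacity (proof in Appendix B).

**Theorem 3.** *There are absolute constants $\rho_0<1$ and $K_0$ such that, for any number of providers and any capacities, every balanced duopoly is Shapley-stable whenever*
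$$\rho_0N\le\Lambda\le N-K_0\sqrt{N\log N}.$$

Theorems 2 and 3 locate the loss of guaranteed existence within a window of width $O(\sqrt{N\log N})$ around $\Lambda=N$. Below this window, the spare capacity $N-\Lambda$ is shared among large coalitions in proportion to the square roots of their sizes. A small group that leaves takes on a disproportionate part of it, and this outweighs any subsidy it was paying. The constants come from a compactness argument and are not explicit.

## 5. Large Markets

When there are many small providers, we can treat every fixed load $\rho\neq1$ (proofs in Appendix C).

**Theorem 4.** *(i) For each $\rho\in(0,1)$ there is $\eta>0$ such that, if $\Lambda=\rho N$ and $N_1\le\eta N$, every balanced duopoly is Shapley-stable.*

*(ii) For each $\rho_1>1$ there is $K_1$ such that, if $\Lambda\ge\rho_1N$, each coalition $C$ of a Shapley-stable duopoly satisfies*
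$$\frac{N_i}{1+\log N_i}\le K_1\frac{N}{|C|}\qquad\text{for all } i\in C.$$

By part (ii), a coalition with many members cannot contain a large one. Two coalitions are then too few to accommodate a wide range of sizes.

**Corollary 2.** *Let the capacities be the first $n$ terms of an i.i.d. sequence of positive integers with finite mean and unbounded support. Let $\Lambda=\rho N$ with $\rho>0$ fixed. Almost surely, for all large $n$:*

*(i) if $\rho<1$, a Shapley-stable duopoly exists;*

*(ii) if $\rho>1$, no partition is Shapley-stable.*

Heavy tails are not needed: the corollary applies to geometric capacities, for example.

## 6. Conclusions and Future Work

The existence of stable duopolies depends on the sharing rule. Under Shapley payoffs it is guaranteed just below capacity, and it can fail just above capacity with as few as ten providers.

Three questions remain open. We have not proved existence for $\rho<\rho_0$ when some providers hold large shares. The bound of nine providers is proved only in overload. Finally, we do not know whether the logarithm in Theorem 3 can be removed.

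## Appendix A. Proofs for Section 3

Fix a blocking probability $B$, and put $\varepsilon=(1-B)/B$. Let $Z_x$ be the stationary number of idle servers in a system with $x$ servers whose load $a$ gives blocking probability $B$. Its mean is $I(x)=x-a(1-B)$. Set $I(0)=0$.

**Lemma 1.** *At fixed $B$, $I(x)$ is nondecreasing in the integer $x$, and for $x\ge1$,*
$$1-\frac{2\varepsilon(1+\varepsilon)}{x}\le\frac{I(x)}{\varepsilon}\le1 .$$

*Proof.* The probabilities $p_j=\mathbb P(Z_x=j)$ satisfy $p_0=B$ and $ap_{j+1}=(x-j)p_j$. Let $(p'_j)$ be the law of $Z_{x+1}$, or the geometric law $B(1-B)^j$, which has mean $\varepsilon$. In both cases $p'_j/p_j$ is log-convex on $\{0,\dots,x\}$ and equals $1$ at $0$, while $p_j=0$ for $j>x$. So $p'_j-p_j$ is first nonpositive and then nonnegative, and $p'$ stochastically dominates $p$.

This gives monotonicity, $I\le\varepsilon$, and $M:=\mathbb E[Z_x(Z_x+1)]\le2\varepsilon(1+\varepsilon)$. Multiplying the balance equations by $j+1$ and summing gives $aI=x(I+1)-M$. Since $a\le x(1+1/\varepsilon)$, we obtain $xI/\varepsilon\ge x-M$. ∎

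**Proof of Theorem 1.** Put $b=1-N/\Lambda$, $\delta=\Lambda/(\Lambda-N)^2$ and $e_0=10N\delta/N_n$. Consider a partition into $q\in\{2,3\}$ coalitions, with capacities $x_j$, loads $a_j$ and mean idle numbers $I_j$.

From $\Lambda(1-B)=N-\sum_l I_l$ we get $B\ge b$, so $\varepsilon\le N/(\Lambda-N)$ and $\varepsilon(1+\varepsilon)\le N\delta$. Also,
$$\frac Bb=1+\frac{\sum_l I_l}{\Lambda-N}\le1+3\delta .$$
By Lemma 1, $\gamma_j:=(b/B)(I_j/\varepsilon)$ satisfies
$$0\le1-\gamma_j\le3\delta+2N\delta/x_j\le e_0/2.$$
Since $b(a_j-\rho x_j)=\frac{x_j}{N}\sum_l\gamma_l-\gamma_j$, it follows that
$$\Big|\,b(a_j-\rho x_j)-\Big(\frac{qx_j}{N}-1\Big)\Big|\le e_0. \tag{3}$$

Let $c=|C|$. By (3), the game $S\mapsto b(f(N_S)-\rho N_S)$ is within $e_0$ of the game
$$\nu^\circ(S)=\frac{3N_S}{N}-\begin{cases}0,&S=\emptyset,\\ 1,&\emptyset\ne S\ne C,\\ 1+k/N,&S=C.\end{cases}$$
This is an additive game minus a symmetric one, so its Shapley value is
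$$\phi_i^\circ=\frac{3N_i}{N}-\frac{N+k}{cN}. \tag{4}$$
By (1), $|b(\phi_i-\rho N_i)-\phi^\circ_i|\le2e_0$.

Let $\emptyset\neq S\subsetneq C$ and $T=C\setminus S$. Then $v(N_S)-\phi(S)=\phi(T)+v(N_S)-v(k)$. Applying (3) with $q=2$ to the last two terms gives
$$\Big|\,b\big(v(N_S)-\phi(S)\big)-\sum_{i\in T}\frac{cN_i-k-N}{cN}\Big|\le4e_0|T|\le\frac{\Delta|T|}{c}.$$
The maximum of $cN_i-k$ over $i\in C$ is $d(C)$, attained at a largest member. Both parts follow. ∎

**Proof of Theorem 2.** *(i)* By Theorem 1, it suffices to find a duopoly in which both dispersions are strictly less than $N$. Let $H_j=\{1,\dots,j\}$, and suppose that none of the duopolies $\{H_j,H_j^c\}$, $1\le j<n$, has this property.

We have $d(H_1)=0$. If $d(H_j)<N$, then $d(H_j^c)\ge N$. This forces $j\le n-2$ and $(n-j-1)N_{j+1}>N$, so $N_{j+1}>N/(8-j)$. Since $N_1\le N-jN_{j+1}$,
$$d(H_{j+1})\le j(N_1-N_{j+1})<N\Big(j-\frac{j(j+1)}{8-j}\Big)=N\Big(1-\frac{2(j-2)^2}{8-j}\Big)\le N .$$
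By induction $d(H_{n-1})<N$. As $d(H_{n-1}^c)=0$, this is a contradiction.

*(ii)* Here $N=291L$. Let $C$ be the coalition containing provider 1. The following cases cover all duopolies.

| Coalition $C$ | Dispersion |
|---|---|
| three or more members | $d(C)\ge(143+149)L=292L$ |
| $\{1,2\}$ | $d(C^c)=7\cdot42L=294L$ |
| $\{1,3\}$ | $d(C^c)=7\cdot48L=336L$ |
| $\{1\}$, or $\{1,i\}$ with $i\ge4$ | $d(C^c)\ge(6+6\cdot48)L=294L$ |

So some coalition has dispersion at least $(1+1/291)N$. The hypothesis gives $\Delta\le116400/6000^2<1/291$, and Theorem 1(ii) applies.

For $n>10$, take $L=n$ and add $n-10$ providers with one server each. Dispersion does not decrease when members are added. Every duopoly therefore has a coalition with $d\ge292n>N$, and Theorem 1(ii) applies to all multiples of this vector. ∎

**Proof of Corollary 1.** As $\Lambda\to\infty$, the normalised game converges to $\nu^\circ$. Efficiency, symmetry and covariance force the rule to assign (4) to $\nu^\circ$. By covariance and continuity, $b(\phi_i-\rho N_i)\to\phi_i^\circ$. The gain from removing a largest member of $C$ thus tends to $(d(C)-N)/(|C|N)$. By the table, this is positive for some coalition of every duopoly. ∎

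## Appendix B. Proof of Theorem 3

### B.1. Estimates below capacity

Extend the Erlang function to real $x>0$ as in Jagerman (1974):
$$G(x,a):=-\log B(x,a)=\log\int_0^\infty(1+u/a)^xe^{-u}\,du .$$
This function is smooth, and decreases strictly from $\infty$ to $0$ in $a$. Hence $f$ and $v$ extend smoothly to $(0,k)$ and $(0,N)$. Let $Y$ be a Gamma$(x+1)$ variable and $I=x-a+aB$. Differentiation gives
$$G_a=-I/a,\qquad G_x=\mathbb E[\log(Y/a)\mid Y>a],\qquad G_{xx}=\operatorname{Var}(\log Y\mid Y>a). \tag{5}$$

At an equilibrium, we call the common value $\tau$ of $G$ the *level*. For block $j$, define
$$\psi_j=\frac{a_j}{x_j},\qquad A_j=\frac{a_j}{I_j},\qquad \omega_j=\frac{A_j}{\sum_lA_l},\qquad J_j=1-A_jG_x(x_j,a_j).$$
Then $da_j=(1-J_j)\,dx_j-A_j\,d\tau$. Since the loads sum to $\Lambda$, for the division $(t,k-t,m)$ we obtain
$$\tau'(t)=\frac{J_2-J_1}{\sum_lA_l},\qquad 1-f'(t)=(1-\omega_1)J_1+\omega_1J_2. \tag{6}$$
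The same formula gives $1-v'(t)$ for the division $(t,N-t)$.

For $0<\psi<1$, put
$$h(\psi)=\psi-1-\log\psi=\sum_{l\ge2}\frac{(1-\psi)^l}{l},\qquad \chi(\psi)=1-\frac{\psi\log(1/\psi)}{1-\psi}=\sum_{l\ge1}\frac{(1-\psi)^l}{l(l+1)}.$$
Both functions are decreasing, and
$$\frac{(1-\psi)^2}{2}\le h(\psi)\le\min\Big\{\log\frac1\psi,\frac{(1-\psi)^2}{\psi}\Big\},\qquad \frac{1-\psi}{2}\le\chi(\psi)<1-\psi. \tag{7}$$
Below, $\sim$ means that the ratio tends to one.

**Lemma 2.** *Consider a sequence of markets with $D:=N-\Lambda>0$ and $D^2/(N\log N)\to\infty$. Uniformly over all divisions of $N$ into two or three positive real capacities, eventually $\tau\ge D^2/(20N)$ and every $\psi_j<1$. Moreover,*
$$x_jh(\psi_j)\sim\tau,\qquad G_x\sim\log\frac1{\psi_j},\qquad A_j\sim\frac{\psi_j}{1-\psi_j},\qquad J_j\sim\chi(\psi_j).$$

*Proof.* We have
$$G(x,a)=xh(a/x)+\big[\log\Gamma(x+1)-x\log x+x\big]+\log\mathbb P(Y>a).$$
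The bracket is $O(\log N)$ on $(0,N]$. The density of $Y$ at $x+u$ is at least its density at $x-u$, so $\mathbb P(Y>x)\ge1/2$. Thus $G=xh(a/x)+O(\log N)$ for $a\le x$, and $G=O(\log N)$ for $a\ge x$.

Some block has $x-a\ge D/3$, and for it $xh\ge D^2/(18N)$ by (7). This proves the bound on $\tau$. It follows that all $\psi_j<1$, that $x_jh(\psi_j)\sim\tau$, and that $NB\to0$.

Next, $\mathbb E[\log Y\mid Y>a]\ge\mathbb E\log Y\ge-\log\mathbb E[1/Y]=\log x$, and $\mathbb E[Y\mid Y>a]=x+1+aB$. Jensen's inequality gives
$$0\le G_x-\log(1/\psi)\le2/x.$$
As $x\log(1/\psi)\ge xh\to\infty$, the claim on $G_x$ follows.

Finally, $A=\bar A/(1+B\bar A)$ with $\bar A=\psi/(1-\psi)$. By (7), $\bar A/(1-\psi)\le1/h\le N$ eventually. Hence $A\sim\bar A$, and
$$|J-\chi|\le\frac{2\bar A}{x}+B\bar A\le(1-\psi)\Big(\frac{2}{xh}+NB\Big)=o(\chi). \qquad∎$$

Under these hypotheses, $f'$ is bounded. Also, $f$ is continuous on $[0,k]$, because a block of vanishing capacity has vanishing load.

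Lay the members of $C$ along $[0,k]$ in random order, as intervals of lengths $N_i$. Let $\pi_S(t)$ be the probability that $t$ is covered by a member of $S$. Then $0\le\pi_S\le1$, $\int\pi_S=N_S$, and $\phi(S)=\int\pi_Sf'$ by (1). Reversing the order shows that $\pi_S(t)=\pi_S(k-t)$ almost everywhere. Symmetrising (6), we obtain
$$N_S-\phi(S)=\int_0^k\pi_S\,g\,dt,\qquad g:=\tfrac12\big[(1-\omega_1+\omega_2)J_1+(1+\omega_1-\omega_2)J_2\big]. \tag{8}$$

### B.2. The main argument

Suppose that Theorem 3 is false. Then there is a sequence of markets with $D/N\to0$ and $D^2/(N\log N)\to\infty$, each having a balanced duopoly blocked by some $S\subsetneq C$. Write $s=N_S$. We pass to subsequences freely.

By Section 2.2, $|C|\ge3$. If $k>m$, every member of $C$ has at least $k-m$ servers, since otherwise moving it would improve the balance. So in all cases $m\ge2k/3$.

In any division into two or three blocks, the largest block has $\psi\to1$, so $\tau=o(N)$. By Lemma 2 and (7), $x_j-a_j\le(1+o(1))\sqrt{2\tau x_j}$, with asymptotic equality when $x_j/\tau\to\infty$. Blocks with $x_j=o(N)$ contribute $o(\sqrt{\tau N})$ to either side. Summing over the blocks gives, uniformly,
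$$\sqrt{2\tau}\sim\frac{D}{\sum_j\sqrt{x_j}}. \tag{9}$$
In particular, all levels are within constant factors of the level $\tau_0$ of the duopoly $(k,m)$.

***Case 1: $k=O(\tau_0)$.*** We show that $f$ is convex. Then $\phi(S)=\int\pi_Sf'\ge f(s)\ge v(s)$, a contradiction.

Uniformly in $t$, the ratios $\psi_1,\psi_2$ are bounded away from $1$, while $\psi_3\to1$. Hence $A_3\to\infty$, and $\omega_1,\omega_2,\tau'\to0$.

By (5), $G_{xa}=-1/a+BG_x$ and $G_{aa}=x/a^2+BG_a$. Differentiate $G(x_j,a_j)=\tau$ twice in $t$, with $(x_1',x_2',x_3')=(1,-1,0)$. This gives $\tau''=q_j-a_j''/A_j$, where
$$q_j=G_{xx}\,x_j'^2-\frac{2x_j'a_j'}{a_j}+x_j\Big(\frac{a_j'}{a_j}\Big)^2+Ba_j'(G_xx_j'+\tau').$$
Since $\sum_ja_j''=0$,
$$f''=A_1\big[(1-\omega_1)q_1-\omega_2q_2-\omega_3q_3\big]. \tag{10}$$

For $j=1,2$, we have $a_j'=A_j(G_xx_j'-\tau')$, with $G_x$ bounded away from $0$ and $A_jG_x^2$ bounded. Therefore
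$$q_j=\frac{x_jG_{xx}-2\xi_j+\xi_j^2}{x_j}+O(B),\qquad \xi_j:=\frac{x_jx_j'a_j'}{a_j}\sim\frac{\log(1/\psi_j)}{1-\psi_j}.$$
Here $\xi_j-1$ is bounded below by a positive constant, and $B=o(1/\tau_0)$. We bound the three terms of (10) in turn.

- If $\xi_1\ge3$, the numerator in $q_1$ is at least $3$. Otherwise $\psi_1$ is bounded away from $0$, so $x_1\to\infty$. Then $\sqrt{x_1}\log(Y/x_1)$ is asymptotically standard normal and $\mathbb P(Y>a_1)\to1$. Thus $\liminf x_1G_{xx}\ge1$, and the numerator is at least $(\xi_1-1)^2-o(1)$. As $x_1\le k=O(\tau_0)$, in both cases $q_1\ge c_1/\tau_0$ for a constant $c_1>0$.

- We have $G_{xx}\le2\operatorname{Var}(\log Y)=2\sum_{l\ge1}(x+l)^{-2}\le2/x$. Also $1/x_2\sim h(\psi_2)/\tau$, and $A_2(1+\xi_2^2)h(\psi_2)$ is bounded. So $\omega_2q_2=O(1/(A_3\tau_0))=o(1/\tau_0)$.

- Since $a_3'=-A_3\tau'$ and $I_3\ge m-a_3\sim\sqrt{2\tau m}$, we have $q_3\le m\tau'^2/I_3^2=o(1/\tau_0)$.

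Hence eventually $f''>0$ on $(0,k)$.

In the remaining cases, $k/\tau_0\to\infty$. Let
$$\frac sk\to y\in[0,1],\qquad \frac{\sqrt k}{\sqrt k+\sqrt m}\to\theta,\qquad \kappa:=\theta^2+(1-\theta)^2\ge\tfrac12 .$$
Since $m\ge2k/3$, we have $0\le\theta\le3-\sqrt6<0.551$. On this range,
$$(1+\theta)^2\kappa=1-\theta^2+2\theta^3+2\theta^4<2. \tag{11}$$

***Case 2: $k/\tau_0\to\infty$ and $y=0$.*** Define $H(x,\tau)=x(1-\psi)$, where $\psi\in(0,1)$ solves $h(\psi)=\tau/x$. The function $H$ is homogeneous of degree one. Its derivative $H_x=\chi(\psi)$ decreases in $x$ and increases in $\tau$. The series for $h$ shows that $H(x,\beta\tau)\le\sqrt\beta\,H(x,\tau)$ for $\beta\ge1$. By (7), $H(x,\tau)\ge\frac12\min\{x,\sqrt{x\tau}\}$.

By Lemma 2 and (9), there is $\hat\tau\sim\tau_0$ such that, uniformly for $t\le k/2$,
$$J_1\le(1+o(1))H_x(t,\hat\tau),\qquad J_2=O\big(\sqrt{\tau_0/k}\big),\qquad \omega_2\le\theta+o(1).$$
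Since $\int_0^{k/2}\pi_S=s/2$ and $H_x$ is decreasing, (8) gives
$$s-\phi(S)\le(1+\theta+o(1))\,H(s/2,\hat\tau)+O\big(s\sqrt{\tau_0/k}\big).$$

On the other hand, $s-v(s)=H(s,\check\tau)$ with $\hat\tau/\check\tau\to\kappa$, by (9). The $O(\cdot)$ term is $o(H(s,\check\tau))$, because $\tau_0/k\to0$ and $s/k\to0$. Using $H(s/2,\hat\tau)=\frac12H(s,2\hat\tau)$ and (11),
$$\limsup\frac{s-\phi(S)}{s-v(s)}\le(1+\theta)\sqrt{\kappa/2}<1.$$
Thus $S$ does not block.

***Case 3: $k/\tau_0\to\infty$ and $y>0$.*** Let $\zeta=\sqrt{2\tau_0/k}$. For $t=uk$, put
$$\sigma=\sqrt u+\sqrt{1-u},\qquad E=1-\theta+\theta\sigma.$$
By Lemma 2 and (9), $J_1/\zeta\to1/(2E\sqrt u)$ and $\omega_1\to\theta\sqrt u/E$, locally uniformly on $(0,1)$. The same holds for block 2 with $1-u$ in place of $u$. Substituting in (8),
$$\frac{g(uk)}{\zeta}\to W(u):=\frac{(1-\theta)\sigma+2\theta}{2E^2(\sigma^2-1)}=\frac{d}{du}\,\frac{\sqrt u-\sqrt{1-u}}{2E}.$$
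The function $W$ decreases in $\sigma$. It is therefore symmetric about $1/2$ and decreasing on $(0,1/2]$.

Near the endpoints, fix a small $\delta>0$. For $u\le\delta$ we eventually have $g\ge J_1/4\ge c_2\zeta/\sqrt\delta$, with $c_2>0$ independent of $\delta$; likewise for $u\ge1-\delta$. Consequently $g(uk)/\zeta\ge\min\{W(u),W(y/2)\}-o(1)$ uniformly on $(0,1)$.

Let $T=C\setminus S$. Among weights in $[0,1]$ of total mass $k-s$, the integral of this minorant is least for the indicator of the central interval. So (8) gives
$$\frac{(k-s)-\phi(T)}{\zeta(k-s)}\ge P-o(1), \tag{12}$$
where $P$ is the mean of $W$ over $[y/2,1-y/2]$, read as $W(1/2)$ if $y=1$.

Write $p=\sqrt y$ and $\gamma=\sqrt{2-y}$. At $u=y/2$ we have $\sigma^2=1+p\gamma$, and the antiderivative of $W$ gives
$$\frac1P=(1-\theta)\sigma+\theta\sigma^2\le1+p\gamma\,\frac{1+\theta}{2}. \tag{13}$$

In the same way, (6) for two blocks gives $(1-v'(uk))/\zeta\to V'(u)$, locally uniformly on $(0,1]$, where
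$$V(u)=\frac{\sqrt u}{\theta\sqrt u+\sqrt{\kappa-\theta^2u}}.$$
Let $Q$ be the mean of $V'$ over $[y,1]$, read as $V'(1)$ if $y=1$. With $R^2=\kappa-\theta^2y=\theta^2\gamma^2+1-2\theta$, we obtain
$$\frac{(k-s)-(v(k)-v(s))}{\zeta(k-s)}\to Q,\qquad \frac1Q=1+p\,\frac{R+\theta(1-2\theta)p}{\kappa}. \tag{14}$$

We claim that $P>Q$. Note that $0<p\le1\le\gamma\le\sqrt2$.

- If $\theta\le1/2$, then $R^2\ge\gamma^2\kappa/2$. So $1/Q\ge1+p\gamma/\sqrt{2\kappa}$, which exceeds the bound in (13) by (11).

- If $\theta>1/2$, then $R\ge\gamma(1-\theta)$. So $1/Q\ge1+p\gamma(1-2\theta^2)/\kappa$. This exceeds the bound in (13) when $1+\theta-4\theta^2-2\theta^3>0$. That polynomial decreases for $\theta\ge1/2$ and is positive at $0.551$.

By (12) and (14), eventually $\phi(T)<v(k)-v(s)$, that is, $\phi(S)>v(s)$. This contradiction completes the proof. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 4(i).** Suppose that the claim fails along a sequence with $N_1/N\to0$, with blocking coalitions $S\subsetneq C$. Balance gives $|k-m|\le N_1$, so $k/N\to1/2$. Lemma 2 applies.

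For shares $\bar x_j\ge0$ summing to one, consider the equations
$$\bar x_jh(\psi_j)=\bar\tau,\qquad \sum_j\bar x_j\psi_j=\rho,$$
where the first is replaced by $\psi_j=0$ when $\bar x_j=0$. They have a unique solution with all $\psi_j<1$, and it is continuous on the closed simplex. By Lemma 2, the equilibrium ratios converge to it uniformly.

By (6), $f'(uk)$ and $v'(uk)$ therefore converge uniformly to continuous functions on $[0,1]$, and so does $v(uk)/(uk)$. We use three properties of these limits.

- The limit of $f'(uk)$ has integral $\lim v(k)/k=\rho$.
- The limit of $v(uk)/(uk)$ is below $\rho$ for $u<1$, since the smaller block has the smaller ratio.
- The limit of $v'(k)$ is $1-\chi(\rho)$, which exceeds $\rho$ by (7).

Generate the random order in (1) from independent uniform arrival times. Given that $i$ arrives at time $u$, the variable $X_i$ has mean $u(k-N_i)$ and variance at most $kN_1$. Thus $X_i/k$ is asymptotically uniform, and $\phi_i/N_i\to\rho$ uniformly in $i$.

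Write $s=N_S$ and let $s/k\to y$ along a subsequence. If $y<1$, the second property gives $\phi(S)>v(s)$ eventually. If $y=1$, the third gives $\phi(C\setminus S)<v(k)-v(s)$. In neither case does $S$ block. ∎

**Proof of Theorem 4(ii).** All implied constants depend only on $\rho_1$. We may assume that $c=|C|$ exceeds a large constant, as otherwise the claim is trivial.

*Step 1: Loads at a fixed blocking probability.* Every equilibrium has $B\ge1-1/\rho_1$, and we consider only such $B$. Put $z=1/(1-B)$. The load that gives $x$ servers this blocking probability is
$$a(x,z)=zx-\frac1B+r(x),\qquad r(x):=\frac{1-I(x)/\varepsilon}{B}.$$
By Lemma 1, $r$ is nonnegative, nonincreasing and $O(1/(1+x))$ on the integers $x\ge0$. By (5), $\partial a/\partial z=(x-I)\varepsilon/I$. For $x\ge1$ we have $I/\varepsilon\ge I(1)/\varepsilon=B$, so Lemma 1 gives
$$\partial a/\partial z=x+O(1). \tag{15}$$

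*Step 2: An expansion of $f$.* Let $z_0$ correspond to the duopoly $(k,m)$. Define $z_*$ as the solution of
$$zk-2/B+a(m,z)=\Lambda.$$
The left side is less than $\Lambda$ at $z_0$ and increases to infinity, so $z_*>z_0$ exists. From now on, $B$ and $r$ are evaluated at $z_*$.

At $z_*$, the loads of the duopoly exceed $\Lambda$ in total by $1/B+r(k)$, which lies between $1$ and a constant. By (15),
$$\frac1{2N}\le z_*-z_0=O(1/N). \tag{16}$$

For an integer $0<t<k$, the loads of $(t,k-t,m)$ at $z_*$ exceed $\Lambda$ in total by $U(t):=r(t)+r(k-t)$. Lower $z$ until this excess vanishes. By (15), the first block bears a fraction $t/N+O(1/N)$ of the reduction. Hence
$$f(t)=z_*t-\frac1B+r(t)-\frac tNU(t)+O\Big(\frac{U(t)}N\Big). \tag{17}$$
This also holds at $t=0$. At $t=k$ it holds with an additional error $O(1)$, by (16).

*Step 3: A lower bound on $\phi_i$.* Let $w=N_i$ and $X=X_i$. Given the order of the other members, $X$ is uniform on $c$ distinct integers. So $\mathbb P(X=x)\le1/c$ for every $x$. It follows that $\mathbb E\,U(X)$ and $\mathbb E\,U(X+w)$ are $O(\log c/c)$, and that
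$$\mathbb E[r(X)-r(X+w)]\le\frac1c\sum_{x\ge0}\big(r(x)-r(x+w)\big)=\frac1c\sum_{x<w}r(x)=O\Big(\frac{1+\log w}{c}\Big).$$
The same bound holds with $k-w-X$ in place of $X$.

The increment of $tU(t)/N$ from $X$ to $X+w$ is at most
$$\frac wNU(X+w)+r(k-w-X)-r(k-X).$$
The event $X+w=k$ has probability $1/c$. Substituting (17) in (1) now gives
$$\phi_i\ge z_*w-O\Big(\frac{1+\log w}{c}\Big)-O\Big(\frac{w\log c}{cN}\Big). \tag{18}$$

*Step 4: An upper bound on $\phi_i$.* Since $C\setminus\{i\}$ does not block,
$$\phi_i\le v(k)-v(k-w)=v(m+w)-v(m).$$
Let $z'$ correspond to the duopoly $(k-w,m+w)$. We use the monotonicity of $I$ from Lemma 1. If $z'\ge z_0$, then $v(k-w)\ge a(k-w,z_0)\ge v(k)-z_0w$. If $z'<z_0$, then $v(m+w)\le a(m+w,z_0)\le v(m)+z_0w$. In both cases $\phi_i\le z_0w$.

For large $c$, the last term of (18) is at most $w/(4N)$. Together with (16), this gives $w/(4N)=O((1+\log w)/c)$, as required. ∎

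**Proof of Corollary 2.** Let $\mu$ be the mean capacity and $N_1$ the largest of the first $n$ capacities. Almost surely $N/n\to\mu$, $N_1/n\to0$ and $N_1\to\infty$. Part (i) follows from Theorem 4(i).

For (ii), take $\rho_1=\rho$, and choose $w_0$ such that $w/(1+\log w)>4K_1\mu$ for all $w\ge w_0$. Let $p_0>0$ be the probability that a capacity is at least $w_0$. For large $n$, we have $N\le2\mu n$, and at least $p_0n/2$ providers have capacity at least $w_0$.

Suppose a Shapley-stable duopoly exists. One of its coalitions has at least $n/2$ members, and by Theorem 4(ii) it contains none of these providers. The other coalition therefore contains all of them, including the largest. Theorem 4(ii) then gives $N_1/(1+\log N_1)\le4K_1\mu/p_0$, which is false for large $n$. ∎

## References

Anagnostides I, Bhawalkar K, Liaw C, Mehta A, Paes Leme R, Teng Y, Velegkas G, Zheng W (2026) Compensation design. arXiv:2607.14438.

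Aumann RJ, Drèze JH (1974) Cooperative games with coalition structures. *International Journal of Game Theory* 3(4):217–237.

Cho J, Yi Y (2014) On the payoff mechanisms in peer-assisted services with multiple content providers: Rationality and fairness. *IEEE/ACM Transactions on Networking* 22(3):731–744.

Hart S, Kurz M (1983) Endogenous formation of coalitions. *Econometrica* 51(4):1047–1064.

Jagerman DL (1974) Some properties of the Erlang loss function. *Bell System Technical Journal* 53(3):525–551.

Karsten F, Slikker M, van Houtum GJ (2014) Domain extensions of the Erlang loss function: Their scalability and its applications to cooperative games. *Probability in the Engineering and Informational Sciences* 28(4):473–488.

Karsten F, Slikker M, van Houtum GJ (2015) Resource pooling and cost allocation among independent service providers. *Operations Research* 63(2):476–488.

McQuillin B (2009) The extended and generalized Shapley value: Simultaneous consideration of coalitional externalities and coalitional structure. *Journal of Economic Theory* 144(2):696–721.

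Owen G (1972) Multilinear extensions of games. *Management Science* 18(5):64–79.

Shapiro NZ, Shapley LS (1978) Values of large games, I: A limit theorem. *Mathematics of Operations Research* 3(1):1–9.

Shapley LS (1971) Cores of convex games. *International Journal of Game Theory* 1:11–26.

Singhal S, Kavitha V, Nair J (2023) On the ubiquity of duopolies in constant sum congestion games. arXiv:2304.12902.

Tutić A (2010) The Aumann–Drèze value, the Wiese value, and stability: A note. *International Game Theory Review* 12(2):189–195.
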